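# How Many Questions Is a Label Worth? Minimax Rates of Active Labeling for Every Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active labeling, a learner sees inputs for free and pays for each yes/no question about their labels. Existing guarantees treat particular losses, and how the structure of the outputs sets the number of questions has remained open. We answer this for every loss on finite spaces, in the worst case over classes of $N$ predictors, when $N$ exceeds a polynomial in the budget $T$. The answer comes from transposing the loss matrix, so that labels become hypotheses and predictions become data points. Up to a factor $\log^3T$, the minimax excess risk is the Rademacher complexity of this transposed class at sample size $T/\log N$. At high accuracy the logarithmic factor disappears, and a label is worth $\Theta(w^2)$ questions, where $w$ is the Gaussian width of the transposed class. For binary losses, the exchange rate is the VC dimension of that class, up to an iterated logarithm that cannot be dropped. When each sample can be questioned only once, $w$ is replaced by a factorization norm, which can be exponentially larger.

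## 1 Introduction

Identifying one label in a set $\mathcal Y$ takes about $\log_2|\mathcal Y|$ binary answers, and in structured prediction $\mathcal Y$ is exponentially large. A learner rarely needs all of this information. Cabannes (2022, Part IV) and Cabannes et al. (2022) turned this remark into the *active labeling* problem: minimize the excess risk with a budget of $T$ questions of the form "does this label belong to this set?". For median regression, they obtained the rate $T^{-1/2}$ with a constant that grows with the output dimension. For discrete outputs, they left open how best to use the structure of the problem, compared with the baseline that identifies each label by dichotomy.

With $T$ full labels, the best of $N$ predictors is learned at the rate $\sqrt{\log N/T}$ for any bounded loss. The open problem is therefore about an exchange rate: given a loss, how many questions replace one label? We compute this rate.

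### 1.1 Contributions

- Section 3 reduces active labeling, up to universal constants, to an extremal problem on the joint law of one prediction and one label. The reduction holds for any family of admissible questions.
- Section 4 solves this extremal problem when a sample can be questioned several times. This gives our main result: the minimax risk is governed by the transposed class $\{\ell(\cdot,y)\}_{y\in\mathcal Y}$.
- Section 5 treats the streaming variant, where a factorization norm takes over and, at high accuracy, adaptivity brings nothing.
- Section 6 works out examples. One question is as good as a label for the 0-1, Hamming and Kendall losses. For top-$k$ prediction, a label is worth about $\log k$ questions with resampling and $k$ without.

### 1.2 Related work

**Questions on labels.** Arnal et al. (2024) use entropy coding to find the mode of a distribution from set queries, which corresponds to the 0-1 loss without inputs. Su et al. (2026) learn multiclass predictors from random set queries. We are not aware of an earlier result that determines how the budget depends on a general loss.

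**Learning under information constraints.** Edmonds et al. (2020) characterize non-interactive locally private learning by an approximate factorization norm, up to logarithmic factors that include the logarithm of the class size. Our streaming upper bound adapts their mechanism, with a randomizer in the style of Duchi et al. (2018). Our lower bounds hold against adaptive learners and keep the factor $\log N$. Feldman (2017) and Chen and Rakhlin (2025) give variational bounds for general interactive problems. These are expressed through the whole statistical model, and the upper and lower bounds can differ by a measure of its size. The VC dimension of a matrix is known to control one-way communication when the two inputs are independent or have small mutual information (Kremer et al., 1995; Jain and Zhang, 2008; see also Hu et al., 2026). In our problem, prediction and label can have arbitrarily large mutual information.

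**Techniques.** The upper bounds use the entropy argument of Russo and Van Roy (2016) and the minimax step of Bubeck et al. (2015). Our information rate is a relative of the strong data processing constant of Ahlswede and Gács (1976). The hidden-sign construction follows Shamir (2014). For information-theoretic forms of chaining, see Asadi et al. (2018) and Chu and Raginsky (2023). Sampling one level of a telescoping sum is an idea of Rhee and Glynn (2015). Lemma 5 is essentially due to Rudelson and Vershynin (2006).

## 2 The active labeling problem

In this section, we define the two protocols and their minimax risks.

Let $\mathcal Z$ and $\mathcal Y$ be finite sets of predictions and labels, and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$. Under a distribution $\rho$ on $\mathcal X\times\mathcal Y$, the risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal R(f)=\mathbb E[\ell(f(X),Y)]$.

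A learner knows $\ell$ and a class $\mathcal F\subset\mathcal Z^{\mathcal X}$. It draws an i.i.d. sample $(X_i,Y_i)$ of any finite size it likes, and observes only the inputs. It then asks at most $T$ questions $\mathbf 1\{Y_{i_t}\in S_t\}$, choosing $(i_t,S_t)$ adaptively and possibly at random, and returns $\hat f\in\mathcal F$. The minimax excess risk *with resampling* is
$$
\mathcal E(T,N)=\sup_{\mathcal X,\ |\mathcal F|\le N}\ \inf_{\text{learner}}\ \sup_\rho\ \Big(\mathbb E\,\mathcal R(\hat f)-\min_{f\in\mathcal F}\mathcal R(f)\Big).
$$
The *streaming* risk $\mathcal E_{\rm str}(T,N)\ge\mathcal E(T,N)$ is defined in the same way under the constraint $i_t=t$.

Logarithms are natural unless indicated, and $c,C$ denote positive universal constants that may change from line to line. We assume $N\ge3$ and $T\ge\log N$, and we set
$$
s=\frac{\log N}{T},\qquad n=\lceil 1/s\rceil .
$$

**Assumption 1** (Normalization). *There exist $z,z',y,y'$ such that $\ell(z,y)-\ell(z',y)-\ell(z,y')+\ell(z',y')\ge1$.*

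This is assumed throughout. It holds for any loss on $\mathcal Y\times\mathcal Y$ with zero diagonal and maximum one, and for any binary loss not of the form $a(z)+b(y)$. Without it, our proofs give the same bounds up to terms of the order of the fully supervised rate $\sqrt s$ (times $\log^3T$ in Theorem 2).

## 3 A pointwise principle

In this section, we remove the inputs, the class and the interaction from the problem.

A *questionnaire* $q$ is a finite decision tree whose nodes ask questions "$y\in S$?" about a single label. We write $q(y)$ for the leaf reached by $y$, and $|q(y)|$ for its depth.

**Definition 1** (Gap and information rate). *Let $(Z,Y)$ have law $P$ on $\mathcal Z\times\mathcal Y$, with marginals $\mu$ and $\nu$. Define*
$$
\operatorname{gap}(P)=\mathbb E_{\mu\otimes\nu}[\ell]-\mathbb E_P[\ell],\qquad
\kappa(P)=\sup_q\frac{I(Z;q(Y))}{\mathbb E|q(Y)|},
$$
$$
\Phi(u,k)=\sup\{\operatorname{gap}(P)\ :\ \kappa(P)\le u,\ |\operatorname{supp}\mu|\le k\}.
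$$
*The quantities $\kappa_{\rm str}$ and $\Phi_{\rm str}$ are obtained by allowing only one-question questionnaires.*

One should think of $Z$ as the prediction of the best element of $\mathcal F$ at some input. The gap is what we lose by guessing $Z$ instead of knowing it, and $\kappa$ is the most that one question can teach about it.

**Theorem 1** (Pointwise principle). *We have $\mathcal E(T,N)\le C\,\Phi(s,N)$. Conversely, $\mathcal E(T,N)\ge c\,\Phi(s,k)$ whenever $k\ge2$ and $N\ge CT^2k^2$. The same holds for $\mathcal E_{\rm str}$ and $\Phi_{\rm str}$. Both statements remain true if learners and questionnaires are restricted to a given family of sets $S$.*

*Sketch, details in Appendix A.* While a Bayesian learner has a large excess risk, some input has a large gap, and hence an informative questionnaire. Only $\log N$ nats can be learned, so this cannot last. For the converse, we plant a hard law $P$ in a random class. The main difficulty is that the learner sees the class and can select its inputs in an arbitrarily large pool.

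From now on, all sets $S$ are allowed.

## 4 Rates with resampling

In this section, we express $\Phi$ through the geometry of the loss.

Consider the *transposed class* $\{z\mapsto\ell(z,y):y\in\mathcal Y\}$. Its Rademacher complexity and its Gaussian width are
$$
r_n=\max_{z_1,\dots,z_n}\mathbb E\max_{y}\frac1n\sum_{i=1}^n\sigma_i\,\ell(z_i,y),\qquad
w=\max_{\mu}\ \mathbb E\max_y\sum_z\sqrt{\mu(z)}\,g_z\,\ell(z,y).
$$
Here the $\sigma_i$ are independent uniform signs, the $g_z$ are independent standard Gaussians, and $\mu$ ranges over distributions on $\mathcal Z$.

**Theorem 2** (Every loss, every budget). *With $n=\lceil T/\log N\rceil$,*
$$
c\,r_n\ \le\ \mathcal E(T,N)\ \le\ C\,r_n\log^3T ,
$$
*where the lower bound requires $N\ge CT^4$.*

Up to logarithms, accuracy $\varepsilon$ thus costs $\log N$ times the sample size at which the transposed class satisfies a uniform law of large numbers at precision $\varepsilon$.

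*Sketch, details in Appendix B.2.* If labels can fit random signs on $n$ predictions, a label can carry $n$ independent bits of which only one concerns $Z$. A question then teaches at most $1/n$ bit. Conversely, we describe the label at finer and finer resolutions. If the gap is large, one of these descriptions must reveal much about $Z$ relative to its length.

The logarithmic factor disappears once $T/\log N$ exceeds $C(\log|\mathcal Y|/w)^2$.

**Theorem 3** (Exchange rate). *We have*
$$
c\,w\sqrt s-C\,s\log|\mathcal Y|\ \le\ \mathcal E(T,N)\ \le\ C\big(w\sqrt s+s\log|\mathcal Y|\big),
$$
*where the lower bound requires $N\ge CT^4$.*

In that regime, a label is worth $\Theta(w^2)$ questions. One always has $w^2\le2\log|\mathcal Y|$, so the guarantee $\sqrt{s\log|\mathcal Y|}$ of the dichotomy baseline is optimal exactly when the width is of maximal order. The proof, in Appendix B.3, builds a questionnaire of average length at most three, which reveals one random level of a generic chaining.

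For binary losses, the size of $\mathcal Y$ plays no role.

**Theorem 4** (Binary losses). *Let $\ell$ take values in $\{0,1\}$, and let $d$ be the VC dimension of the transposed class. Then*
$$
c\min(1,\sqrt{ds})\ \le\ \mathcal E(T,N)\ \le\ C\big(\sqrt{ds}+ds\log\log N\big),
$$
*where the lower bound requires $N\ge CT^4$. Moreover, for every large enough $N$, there is a binary loss with $d\le2$ such that $\mathcal E(T,N)\ge c$ whenever*
$$
T\le c\,\log N\cdot\frac{\log\log N}{\log\log\log N}.
$$

The last statement shows that the iterated logarithm is needed, up to a triple logarithm. Since $r_n\le C/\sqrt n$ for that loss, it also shows that $\log^3T$ cannot be replaced by a constant in Theorem 2. The proof is in Appendix B.4.

## 5 Rates in the streaming variant

In this section, we show that a different quantity governs the problem when each sample receives one question. Let
$$
\gamma=\inf\Big\{\max_z\|\psi(z)\|\cdot\max_y\|\varphi(y)\|\ :\ \ell(z,y)=\langle\psi(z),\varphi(y)\rangle+a(z)+b(y)\Big\},
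$$
where $\psi,\varphi$ take values in a Euclidean space. This is the best constant in the bilinear decompositions used in structured prediction, up to additive terms.

**Theorem 5** (Streaming). *We have $\mathcal E_{\rm str}(T,N)\le C\gamma\sqrt s$, and this is achieved by questions drawn before seeing any data. Conversely, $\mathcal E_{\rm str}(T,N)\ge c\gamma\sqrt s$ when $s\le1/(4|\mathcal Z||\mathcal Y|)$ and $N\ge CT^2|\mathcal Z|^2$.*

The proof is in Appendix C. For smaller budgets, Theorem 1 still characterizes the streaming risk.

## 6 Applications

**Example 1** (Hilbertian losses). Suppose that $\mathcal Z=\mathcal Y$ and $\ell(z,y)=\|\varphi(z)-\varphi(y)\|^2$. Moving one point to the origin and expanding the square gives $\gamma\le2$. One non-adaptive question per sample therefore attains the fully supervised rate $\sqrt s$, for any $|\mathcal Y|$. This covers the 0-1 loss and the normalized Hamming and Kendall losses. By Schoenberg (1938), it also covers the Euclidean distance on a finite set of diameter one, in any dimension.

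**Example 2** (Top-$k$ prediction). Let $|\mathcal Y|\ge2k$, let $\mathcal Z$ consist of the $k$-subsets of $\mathcal Y$, and let $\ell(z,y)=\mathbf 1\{y\notin z\}$. Shattering $d$ subsets is possible exactly when $2^{d-1}\le k$, so $d=\lfloor\log_2k\rfloor+1$. For large $N$ and small $s$, Theorem 4 gives $\mathcal E\asymp\sqrt{s\log(2k)}$. In contrast, $\mathcal E_{\rm str}\asymp\min(1,\sqrt{ks})$ when $N\ge CT^216^k$ (Appendix C). Follow-up questions lower the exchange rate exponentially.

**Example 3** (Tolerance loss). Let $\mathcal Z=\mathcal Y$ be a finite grid in $\mathbb R^p$, and let $\ell(z,y)=\mathbf 1\{\|z-y\|>\tau\}$. The transposed class is made of complements of balls, so $d\le p+1$. The budget does not grow with the resolution of the grid.

## 7 Limitations

Our rates are worst-case over classes of size $N$, and a specific class can be easier. The lower bounds concern learners that output an element of $\mathcal F$. They also need $N$ to be large. Some such condition is necessary, since for $N=2$ a random threshold on the loss difference gives the rate $T^{-1/2}$ for every loss. Finally, the learners of Theorem 1 come from a minimax argument and are not computationally efficient.

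## 8 Conclusion

The annotation budget of a loss is set by the complexity of its transpose when samples can be revisited, and by its factorization norm when they cannot. It remains to find efficient learners that reach the first bound, and to compute $\Phi$ for restricted questions such as pairwise comparisons or nodes of a taxonomy.

# Appendix

## A Proof of Theorem 1

### A.1 Two properties of $\Phi$

Both lemmas also hold for $\Phi_{\rm str}$ and for restricted questions.

**Lemma 1** (Scaling). *For $\theta\in[0,1]$, $\Phi(\theta u,k)\ge\theta\,\Phi(u,k)$. Hence $\operatorname{gap}(P)\le\Phi(s,k)\max(1,\kappa(P)/s)$ when $|\operatorname{supp}\mu|\le k$.*

*Proof.* The law $\theta P+(1-\theta)\mu\otimes\nu$ has the same marginals as $P$, and its gap is $\theta\operatorname{gap}(P)$. By convexity of the Kullback–Leibler divergence, its rate is at most $\theta\kappa(P)$. ∎

**Lemma 2** (Hidden signs). *We have $\Phi(s,2)\ge\sqrt s/8$ and $\Phi(s,n+1)\ge r_n/10$.*

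*Proof.* Fix pairs $(z_i^+,z_i^-)_{i\le n}$ and draw uniform signs $\sigma$. Let $Y$ maximize $\sum_i\sigma_i(\ell(z_i^-,y)-\ell(z_i^+,y))$ over $y$. Draw an independent uniform index $\iota$, and set $Z=z_\iota^{\sigma_\iota}$. The signs are independent, so for any questionnaire
$$
I(Z;q(Y))\le\frac1n\sum_iI(\sigma_i;q(Y))\le\frac{H(q(Y))}n\le\frac{\log2}n\,\mathbb E|q(Y)| .
$$
Thus $\kappa\le s$. The law $\mu$ is the uniform mixture of the $z_i^\pm$, so
$$
\operatorname{gap}=\frac1{2n}\,\mathbb E\max_y\sum_i\sigma_i\big(\ell(z_i^-,y)-\ell(z_i^+,y)\big).
$$

First take every pair equal to the pair $(z',z)$ of Assumption 1. Khintchine's inequality $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/2}$ gives a gap of at least $1/(4\sqrt{2n})\ge\sqrt s/8$.

Next take for $(z_i^-)$ a maximizer in the definition of $r_n$, and all $z_i^+$ equal. The gap is then at least $(r_n-n^{-1/2})/2$. Hence $r_n\le2\Phi(s,n+1)+\sqrt s\le10\,\Phi(s,n+1)$. ∎

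### A.2 Upper bound with resampling

Draw $T$ samples and fix their inputs $x_1,\dots,x_T$. For a label vector $(y_i)\in\mathcal Y^T$, let $f^*$ minimize the empirical risk $\hat{\mathcal R}$, with a fixed tie-breaking rule. Consider the game where nature picks the labels, the learner picks a deterministic strategy, and the payoff is $\hat{\mathcal R}(\hat f)-\hat{\mathcal R}(f^*)$. This game is finite. By von Neumann's theorem, it is enough to bound the Bayes payoff under an arbitrary prior on the labels.

At any stage, let $P_i$ be the posterior law of $(f^*(x_i),y_i)$. An independent draw from the posterior of $f^*$ has expected payoff $\Gamma=T^{-1}\sum_i\operatorname{gap}(P_i)$.

For $u>0$, consider the following routine. As long as $\Gamma>\Phi(u,N)$, some $i$ has $\kappa(P_i)>u$. Ask on $y_i$ a questionnaire $q$ such that $I(f^*(x_i);q(y_i))>u\,\mathbb E|q(y_i)|$ under the posterior.

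Each questionnaire shrinks the support of the posterior, so the routine stops. It also lowers the posterior entropy of $f^*$, in expectation, by $I(f^*;q(y_i))\ge u\,\mathbb E|q(y_i)|$. This entropy is at most $\log N$, so the routine asks at most $(\log N)/u$ questions on average. With probability at least $1/2$, it stops within $2(\log N)/u$ questions.

Run the routine in phases $p=0,1,\dots$ with $u_p=6s(3/2)^p$. If phase $p$ needs more than $2(\log N)/u_p=(T/3)(2/3)^p$ questions, interrupt it and start the next phase from the current posterior. Otherwise, output a posterior draw. The total number of questions is at most $T$. The process ends, because $\kappa\le\log2$ makes the routine stop at once when $u_p\ge\log 2$. Phase $p$ is reached with probability at most $2^{-p}$. By Lemma 1, the Bayes payoff is at most
$$
\sum_{p\ge0}2^{-p}\,\Phi(u_p,N)\le6\,\Phi(s,N)\sum_{p\ge0}(3/4)^p=24\,\Phi(s,N).
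$$
Passing to the population risk costs $\mathbb E\max_f(\mathcal R-\hat{\mathcal R})(f)\le\sqrt{s/2}$, which Lemma 2 absorbs.

### A.3 Upper bound in the streaming variant

An input matters only through $(f(x))_{f\in\mathcal F}$, so we may take $\mathcal X$ finite. Consider the finite game where nature fixes $(x_t,y_t)_{t\le T}$. At round $t$, the learner commits to $f_t\in\mathcal F$, then sees $x_t$, and asks one question on $y_t$. The payoff is $\sum_t[\ell(f_t(x_t),y_t)-\ell(f^*(x_t),y_t)]$, where $f^*$ is the empirical minimizer.

Fix a prior. Let $\mathcal H_t$ collect the inputs and answers before round $t$, and let $P_t$ be the law of $(f^*(x_t),y_t)$ given $(\mathcal H_t,x_t)$. Draw $f_t$ from the law of $f^*$ given $\mathcal H_t$, and ask a question that achieves $\kappa_{\rm str}(P_t)$.

Had $f_t$ been drawn given $(\mathcal H_t,x_t)$, round $t$ would cost $\mathbb E\operatorname{gap}(P_t)$. By Pinsker's inequality and Lemma 1, it actually costs at most
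$$
\sqrt{I(f^*;x_t\mid\mathcal H_t)/2}+\Phi_{\rm str}(s,N)\big(1+\mathbb E\,\kappa_{\rm str}(P_t)/s\big).
$$
The chain rule gives $\sum_t\big[I(f^*;x_t\mid\mathcal H_t)+\mathbb E\,\kappa_{\rm str}(P_t)\big]\le\log N$. The Bayes payoff is therefore at most $T\big(\sqrt{s/2}+2\Phi_{\rm str}(s,N)\big)$.

By von Neumann's theorem, one randomized learner achieves this bound on every sequence. Run it on i.i.d. data and return $f_t$ for a uniform $t$. Since $f_t$ is independent of $(X_t,Y_t)$, the excess risk is at most $\sqrt{s/2}+2\Phi_{\rm str}(s,N)$. Lemma 2 absorbs the first term.

### A.4 Lower bound

Consider the following *planted game*. A matrix $(Z_{ji})_{j\le N,\,i\le m}$ has i.i.d. entries of law $\mu$, and a row $j^*$ is drawn uniformly. Given these, labels $Y_i\sim P(\cdot\mid Z_{j^*i})$ are drawn independently. A player sees the matrix, asks at most $T$ questions on the labels, and returns an index $\hat\jmath$.

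**Lemma 3** (Planted row). *If $\kappa(P)\le s/32$, $|\operatorname{supp}\mu|\le k$ and $N\ge Cm^2k^2$, then $\mathbb P(\hat\jmath=j^*)\le1/2$. If each label is questioned at most once, $\kappa_{\rm str}(P)\le s/32$ is enough.*

*Proof.* We may assume that the player is deterministic. Let $\mathbb E_0$ refer to the model where the labels are i.i.d. of law $\nu$ and independent of the matrix.

*Likelihood ratios.* Given the matrix, a transcript $\tau$ is an event of the form $\{Y_i\in A_i\text{ for all }i\}$. Let $\mu_A$ be the law of $Z$ given $Y\in A$ under $P$. Let $\Lambda_\tau$ be the density of $Q_\tau=\bigotimes_i\mu_{A_i}$ with respect to $\mu^{\otimes m}$. By Bayes' rule, the likelihood ratio of $\tau$ under $j^*=j$ is $\Lambda_\tau(Z_{j\cdot})$, and it has mean one under $\mathbb E_0$. For $\lambda>1$, we bound $\Lambda\mathbf 1\{\hat\jmath=j\}$ by $\lambda\mathbf 1\{\hat\jmath=j\}+\Lambda-\min(\Lambda,\lambda)$ and get
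$$
\mathbb P(\hat\jmath=j^*)\le\frac\lambda N+1-\mathbb E_0\,\frac1N\sum_j\min\big(\Lambda_\tau(Z_{j\cdot}),\lambda\big).
$$

*Removing the dependence on the matrix.* The function $\log\Lambda_\tau$ is a sum of functions of one coordinate. Each set $\{\Lambda_\tau>u\}$ with $u>0$ is thus a half-space in the one-hot encoding of rows in $\mathbb R^{mk}$; values $-\infty$ can be replaced by very negative numbers. Let $\xi$ be the largest deviation, over all half-spaces, between the empirical measure of the $N$ rows and $\mu^{\otimes m}$. A class of VC dimension $V$ has expected deviation at most $C\sqrt{V/N}$ (Vershynin, 2018, Theorem 8.3.23), so $\mathbb E\xi\le C\sqrt{mk/N}$. Integrating over $u\in(0,\lambda)$ gives, for all $\tau$ simultaneously,
$$
\frac1N\sum_j\min\big(\Lambda_\tau(Z_{j\cdot}),\lambda\big)\ \ge\ Q_\tau(\Lambda_\tau\le\lambda)-\lambda\xi\ \ge\ 1-\frac{\mathrm{KL}(Q_\tau\|\mu^{\otimes m})+1}{\log\lambda}-\lambda\xi .
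$$
The last step is Markov's inequality for $(\log\Lambda_\tau)_+$, together with $\mathbb E_{Q_\tau}(\log\Lambda_\tau)_-\le1/e$.

*Counting information.* Fix the matrix and all labels except $Y_i$. The questions put on $Y_i$ then form a questionnaire $q_i$, whose leaf is $A_i$, and $Y_i$ has law $\nu$ under $\mathbb E_0$. The conditional expectation of $\mathrm{KL}(\mu_{A_i}\|\mu)$ is therefore $I(Z;q_i(Y))\le(s/32)\,\mathbb E|q_i(Y)|$. Summing over $i$ gives $\mathbb E_0\mathrm{KL}(Q_\tau\|\mu^{\otimes m})\le(\log N)/32$.

With $\lambda=N^{1/4}$, we obtain
$$
\mathbb P(\hat\jmath=j^*)\le N^{-3/4}+\frac18+\frac4{\log N}+C\Big(\frac{m^2k^2}N\Big)^{1/4}\le\frac12 .\qquad∎
$$

By Lemmas 1 and 2, we can choose $P$ with rate at most $s/32$, with $|\operatorname{supp}\mu|\le k$, and with gap $g\ge\Phi(s,k)/64\ge c\sqrt s$. In the streaming case, read $\kappa_{\rm str}$ and $\Phi_{\rm str}$.

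**Streaming.** Let $\mathcal X=(\operatorname{supp}\mu)^N$ and $f_j(x)=x_j$. Let $X\sim\mu^{\otimes N}$ and $Y\sim P(\cdot\mid X_{j^*})$. The first $T$ samples form a planted game with $m=T$, and further inputs are independent noise. Every $f_j$ with $j\ne j^*$ has excess risk $g$. Hence $\mathcal E_{\rm str}(T,N)\ge g/2$.

**Resampling.** Let $m=\lceil8g^{-2}\log(8N)\rceil\le CT$, and draw a planted game. Let $\mathcal X=\{1,\dots,m\}$ and $f_j(i)=Z_{ji}$, and let $\rho$ be uniform on the pairs $(i,Y_i)$. A player can simulate any learner, with any pool size, by drawing the inputs itself and forwarding the questions.

The risk $\mathcal R(f_j)$ is an average of $m$ i.i.d. terms, with mean $\mathbb E_P\ell$ if $j=j^*$ and $\mathbb E_P\ell+g$ otherwise. By Hoeffding's inequality, with probability at least $3/4$, all risks are within $g/4$ of their means. With Lemma 3, the excess risk is at least $g/2$ with probability at least $1/4$. This holds even if the learner depends on the matrix, so $\mathcal E(T,N)\ge g/8$. ∎

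## B Proofs of the rates with resampling

### B.1 Chaining the label

Theorem 1 with $k=n+1\le2T$ and Lemma 2 give
$$
\mathcal E(T,N)\ge c\,r_n\qquad\text{when }N\ge CT^4. \tag{1}
$$
For the upper bounds, it is enough to bound $\operatorname{gap}(P)$ when $\kappa(P)\le s$ and $|\operatorname{supp}\mu|\le N$. Fix such a $P$.

Let $\mathcal A_0=\{\mathcal Y\},\mathcal A_1,\dots,\mathcal A_J$ be increasingly fine partitions of $\mathcal Y$. Let $A_j(y)$ be the cell of $y$ in $\mathcal A_j$, and let $\pi_j(y)$ be a fixed representative of this cell. Set
$$
\Delta_j(z,y)=\ell(z,\pi_j(y))-\ell(z,\pi_{j-1}(y)),\qquad D_j(y)=\mathrm{KL}(\mu_{A_j(y)}\|\mu).
$$
Both depend on $y$ only through $A_j(y)$. The term $\ell(z,\pi_0(y))$ does not depend on $y$, so it does not contribute to the gap. Hence
$$
\operatorname{gap}(P)\le\sum_{j=1}^J\mathbb E\big\langle\mu-\mu_{A_j(Y)},\Delta_j(\cdot,Y)\big\rangle+2\max_{z\in\operatorname{supp}\mu,\ y}|\ell(z,y)-\ell(z,\pi_J(y))|. \tag{2}
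$$
A cell can be found by dichotomy, so
$$
\mathbb E D_j(Y)=I(Z;A_j(Y))\le s\lceil\log_2|\mathcal A_j|\rceil. \tag{3}
$$

**Lemma 4** (Change of measure). *Suppose that $\log\mathbb E_\mu e^{-\lambda(h-\mathbb E_\mu h)}\le v\lambda^2$ for $0<\lambda\le b$, where $b$ may be infinite. If $D=\mathrm{KL}(\mu'\|\mu)$, then $\langle\mu-\mu',h\rangle\le2\sqrt{vD}+2D/b$. When $|h|\le1$, one can take $v=\mathbb E_\mu h^2$ and $b=1$.*

*Proof.* The Donsker–Varadhan inequality gives the bound $D/\lambda+v\lambda$. Take $\lambda=\min(b,\sqrt{D/v})$. For the last claim, the log-moment is at most $\mathbb E_\mu[e^{-\lambda h}-1+\lambda h]\le\lambda^2\mathbb E_\mu h^2$. ∎

### B.2 Proof of Theorem 2

The lower bound is (1). For the upper bound, we first turn $r_n$ into covering numbers.

**Shattering.** Let $d(t)$ be the largest number of predictions $z_i$ for which there exist levels $h_i$ such that every sign vector $\sigma$ admits a label $y$ with $\sigma_i(\ell(z_i,y)-h_i)\ge t$ for all $i$. Repeat each of $d'=\min(d(t),n)$ such predictions at least $\lfloor n/d'\rfloor\ge n/(2d')$ times. Khintchine's inequality gives
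$$
r_n\ge\frac t2\sqrt{\frac{\min(d(t),n)}n}. \tag{4}
$$
For $t>2r_n$, this yields $d(t)\le4nr_n^2/t^2<n$. Assumption 1 also provides a prediction whose loss varies by at least $1/2$ over labels, so $r_n\ge1/(4\sqrt{2n})$.

Say that $A\subset\mathbb Z^m$ *shatters* a pair $(I,h)$, with $I\subset\{1,\dots,m\}$ and $h\in\mathbb Z^I$, if every sign vector $\sigma$ admits $a\in A$ with $\sigma_i(a_i-h_i)\ge1$ for all $i\in I$.

**Lemma 5** (After Rudelson and Vershynin, 2006). *Let $\omega$ be an integer with $2^{2^\omega}\ge8m$. If distinct elements of a finite nonempty set $A\subset\mathbb Z^m$ differ by more than $2\omega$ in some coordinate, then $A$ shatters at least $\sqrt{|A|}$ pairs.*

*Proof.* We use induction on $|A|$. A singleton shatters the empty pair. Otherwise, let $a,a'$ be independent and uniform in $A$. Some coordinate $i$ satisfies $\mathbb P(|a_i-a_i'|>2\omega)\ge1/(2m)$. Let $h_0$ be an integer median of $a_i$, and let $p_j=\mathbb P(a_i\ge h_0+j)$. Up to a reflection, $p_{\omega+1}\ge1/(8m)$.

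Since $p_1\le1/2$, we cannot have $p_{j+1}<p_j^2$ for all $1\le j\le\omega$. Choose $j$ with $p_{j+1}\ge p_j^2$. The sets $A_+=\{a_i>h_0+j\}$ and $A_-=\{a_i<h_0+j\}$ are nonempty. Moreover $\sqrt{|A_+|}+\sqrt{|A_-|}\ge\sqrt{|A|}$, because $\sqrt{p_{j+1}}+\sqrt{1-p_j}\ge1$.

A pair shattered by both sets cannot involve $i$. Adding to it the coordinate $i$ at level $h_0+j$ gives a pair shattered by $A$ and by neither set. So $A$ shatters at least as many pairs as the sum of the counts for $A_+$ and $A_-$. ∎

**Covering numbers.** Set
$$
L=\log(2T),\qquad B=L^2nr_n^2\ge c,\qquad \omega=\lceil\log_2\log_2(8N)\rceil\le CL,\qquad t_0=3(4\omega+2)r_n .
$$
We may assume $t_0<1/4$, since otherwise $\operatorname{gap}(P)\le1\le CLr_n$.

Let $t\in[t_0,1]$. Suppose that the labels of a set $A$ pairwise differ in loss by more than $t$ somewhere on a set of $m\le N$ predictions. Round the losses down to multiples of $t/(2\omega+1)$ and apply Lemma 5. A shattered pair has at most $d(t/(4\omega+2))$ coordinates, each with at most $(2\omega+1)/t\le\sqrt T$ possible levels. Hence
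$$
\log|A|\le2\,d\Big(\frac t{4\omega+2}\Big)\log(m\sqrt T+1)\le CBt^{-2}(\log m+L). \tag{5}
$$
In particular, $\log|A|\le CT^2$.

Now let $p\ge1$, and let $A$ be a maximal set of labels such that $\mu(|\ell(\cdot,y)-\ell(\cdot,y')|>t)>e^{-p}$ for distinct $y,y'\in A$. These labels are separated on $\operatorname{supp}\mu$, so $\log|A|\le CT^2$. By a union bound, $\lceil2e^p\log|A|\rceil$ draws from $\mu$ separate all pairs with positive probability. A second use of (5) gives $\log|A|\le CBLp/t^2$. By maximality, there is a partition of $\mathcal Y$ into $|A|$ cells in which any two labels of a cell satisfy
$$
\mu\big(|\ell(\cdot,y)-\ell(\cdot,y')|>2t\big)\le2e^{-p}. \tag{6}
$$

**The chain.** Let $J$ be the least positive integer with $4^J\ge t_0^{-2}\log N$, so that $J\le CL$. For $j<J$, refine $\mathcal A_{j-1}$ by the partitions (6) with $p=4^jt^2$, for every power of two $t\in[\max(t_0,2^{-j}),1]$. There are at most $CL$ such values of $t$. For $j=J$, refine $\mathcal A_{J-1}$ into cells of diameter at most $2t_0$ in the uniform norm on $\operatorname{supp}\mu$, using (5). In all cases, $\log|\mathcal A_j|\le CBL^24^j$.

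Fix $y$, and let $h=\Delta_j\mathbf 1\{|\Delta_j|>4t_0\}$, seen as a function of $z$. We claim that
$$
\mu(|h|>x)\le3\exp(-4^jx^2/64)\qquad\text{for all }x>0.
$$
Put $x'=\max(x,4t_0)$, so that the left side is $\mu(|\Delta_j|>x')$. The claim is trivial if $x'\ge1$ or $x'\le2^{3-j}$. Otherwise, apply (6) at level $j-1$ with a power of two $t\in[x'/4,x'/2]$.

Thus $h$ is sub-Gaussian, and Lemma 4 applies with $v=C4^{-j}$ and $b=\infty$. By (3), Jensen's inequality and $sn\le2$, the $j$-th term of (2) is at most
$$
8t_0+C2^{-j}\sqrt{sBL^24^j}\le CL^2r_n .
$$
The last term of (2) is at most $4t_0$. Summing over $j$ gives $\operatorname{gap}(P)\le CL^3r_n$. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Equip $\mathcal Y$ with the pseudo-distance $\|\ell(\cdot,y)-\ell(\cdot,y')\|_{L^2(\mu)}$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides increasingly fine partitions with $|\mathcal A_0|=1$, $|\mathcal A_j|\le2^{2^j}$ and
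$$
\max_y\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(y)\le Cw .
$$
Let $J$ be the least positive integer with $2^J\ge\log_2|\mathcal Y|$, and replace $\mathcal A_J$ by the partition into singletons. With $\delta_j(y)=\|\Delta_j(\cdot,y)\|_{L^2(\mu)}$, we get $\sum_{j=1}^J2^{j/2}\delta_j(y)\le W$ for all $y$, where $W=Cw$. By (2), (3) and Lemma 4,
$$
\operatorname{gap}(P)\le2\sum_j\mathbb E\Big[\delta_j(Y)\sqrt{D_j(Y)}\Big]+8s\log_2|\mathcal Y|. \tag{7}
$$

We control all levels with a single questionnaire. Let $\theta_j(y)=2^{-j/2}\delta_j(y)/W$, so that $\sum_j2^j\theta_j(y)\le1$. Using an independent uniform variable $U$, assign to $y$ the level $j\ge1$ with probability $\theta_j(y)$, and the level $0$ otherwise.

Given $U$, ask whether the level is $0,1,2,\dots$ until the answer is yes. If the level is $j\ge1$, identify $A_j(Y)$ with $2^j$ more questions. The average length is at most $1+\mathbb E\sum_j(j+2^j)\theta_j(Y)\le3$. The outcome $M$, which is $0$ or $(j,A_j(Y))$, therefore satisfies $I(Z;M)\le I(Z;M\mid U)\le3s$.

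Since $\theta_j$ is constant on the cells of $\mathcal A_j$, the law of $Z$ given $M=(j,A)$ is $\mu_A$. Hence $\sum_j\mathbb E[\theta_jD_j]\le I(Z;M)\le3s$. By the Cauchy–Schwarz inequality,
$$
\sum_j\mathbb E\big[\delta_j\sqrt{D_j}\big]\le\Big(W\sum_j2^{j/2}\,\mathbb E\delta_j\Big)^{1/2}\Big(\sum_j\mathbb E[\theta_jD_j]\Big)^{1/2}\le W\sqrt{3s}.
$$
Plugging this into (7) proves the upper bound.

**Lower bound.** By (1), it is enough to prove
$$
r_n\ge\frac w{2\sqrt n}-\frac{\log|\mathcal Y|}n. \tag{8}
$$
We use a one-sided Lindeberg argument on $\Psi(x)=\log\sum_ye^{x_y}$. Let $Z$ follow a law that achieves $w$, and let $u=(\ell(Z,y))_y$. Let $G$ be a centered Gaussian vector with covariance $\mathbb E[uu^\top]$, so that $w=\mathbb E\max_yG_y$.

Fix $x$, and let $p=\nabla\Psi(x)$, $a_y=u_y-\langle p,u\rangle\in[-1,1]$ and $V=\sum_yp_y\mathbb E a_y^2$. We have $e^t\ge1+t+t^2/3$ on $[-1,1]$, and $\log(1+v/3)\ge v/4$ on $[0,1]$. For a uniform sign $\sigma$, this gives
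$$
\mathbb E\Psi(x+\sigma u)-\Psi(x)=\mathbb E\log\sum_yp_ye^{\sigma a_y}\ge V/4 .
$$
On the other hand, Jensen's inequality gives
$$
\mathbb E\Psi(x+G/2)-\Psi(x)\le\log\sum_yp_y\exp(\mathbb E a_y^2/8)\le V/4 .
$$
Replacing $n$ independent copies of $\sigma u$ one at a time yields $\mathbb E\Psi(\sum_i\sigma_iu_i)\ge\mathbb E\Psi(\sqrt nG/2)$. Since $\max\le\Psi\le\max+\log|\mathcal Y|$, (8) follows. ∎

### B.4 Proof of Theorem 4

**Lower bound.** Combine (1) with (4) at $t=1/2$.

**Upper bound.** We may assume $ds\le1$. By Haussler (1995), a binary class of VC dimension $d$ has a $\delta$-net in $L^1(\mu)$ of size at most $e(d+1)(2e/\delta)^d$. By Sauer's lemma, it has at most $(N+1)^d$ restrictions to $\operatorname{supp}\mu$.

Let $J$ be the least positive integer with $2^J\ge\log(N+1)$. Taking common refinements, we get partitions with $\log|\mathcal A_j|\le Cd2^j$ and the following properties. For $j<J$, two labels of a cell disagree on a set of $\mu$-measure at most $e^{-2^{j+1}}$. For $j=J$, they agree on $\operatorname{supp}\mu$.

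For $j\ge2$ and $0<\lambda\le2^{j-1}$, we then have
$$
\mathbb E_\mu[e^{-\lambda\Delta_j}-1+\lambda\Delta_j]\le e^{-2^j}\lambda^2e^\lambda\le\lambda^2e^{-2^{j-1}}.
$$
So Lemma 4 applies with $v=e^{1-2^{j-1}}$ and $b=2^{j-1}$, and these values also work for $j=1$. By (2) and (3),
$$
\operatorname{gap}(P)\le C\sum_{j=1}^J\Big(\sqrt{ds\,2^je^{-2^{j-1}}}+ds\Big)\le C\big(\sqrt{ds}+ds\log\log N\big).
$$

**A loss of dimension two that needs more questions.** Fix $J\ge3$. A label $y$ is a family of bit strings $R_{ij}$ for $1\le i<j\le J$, where $R_{ij}$ has length $J^{i-1}$. Let $R_i=(R_{ij})_{j>i}$ and $W_i=(R_1,\dots,R_{i-1})$. The string $W_i$ has fewer than $J^{i-1}$ bits, and we pad it with zeros to that length. Define
$$
Z_j(y)=\big(j,\ R_{1j}\oplus W_1,\ \dots,\ R_{j-1,j}\oplus W_{j-1},\ R_j\big).
$$
Let $\mathcal Z$ be the set of all such values, so that $|\mathcal Z|\le J2^{J^J}$. Set $\ell(z,y)=0$ if $z\in\{Z_1(y),\dots,Z_J(y)\}$, and $\ell(z,y)=1$ otherwise. Two labels with different values of $Z_1$ show that Assumption 1 holds.

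*The dimension is at most two.* Three shattered predictions must all have zero loss for some label, so they have distinct indices $a<i<j$. The values $Z_i(y)$ and $Z_j(y)$ contain $R_{ij}$ and $R_{ij}\oplus W_i$. They thus determine $W_i$, and hence $Z_a(y)$. A label that gives zero loss to the last two predictions gives zero loss to the first, so the three are not shattered.

*The information rate is small.* Let $Y$ be uniform, and let $Z=Z_\iota(Y)$ for an independent uniform index $\iota$. Apart from its index, each $Z_j$ is a nonempty uniform string, so the gap is at least $1/2$.

Let $M=q(Y)$. In $Z_j$, the block $R_{ij}\oplus W_i$ is independent of $W_i$, and the blocks before it are functions of $W_i$. The same holds for $R_j$ and $W_j$. The chain rule gives
$$
I(Z_j;M)\le\sum_{i<j}I(R_{ij};M\mid W_i)+I(R_j;M\mid W_j).
$$
Given $W_i$, the strings $(R_{ij})_{j>i}$ are independent, so $\sum_{j>i}I(R_{ij};M\mid W_i)\le I(R_i;M\mid W_i)$. Therefore
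$$
I(Z;M)=\frac1J\sum_jI(Z_j;M)\le\frac2J\sum_iI(R_i;M\mid W_i)=\frac2JH(M),
$$
and $\kappa\le2/J$.

Finally, take the largest $J$ with $J^J\le(\log N)/8$, so that $J\ge c\log\log N/\log\log\log N$. For $T\le(J/2)\log N$ and large $N$, we have $s\ge2/J$ and $N\ge CT^2|\mathcal Z|^2$. Theorem 1 gives $\mathcal E(T,N)\ge c$. ∎

## C Proofs of the streaming rates

**Upper bound of Theorem 5.** Assumption 1 gives $\gamma\ge1/4$. After rescaling and adding one coordinate, take a decomposition with $\|\varphi(y)\|=1$ and $\|\psi(z)\|\le2\gamma$. The function $a$ then varies by at most $1+4\gamma\le8\gamma$.

Draw independent standard Gaussian vectors $G_t$, and ask for $\epsilon_t=\operatorname{sign}\langle G_t,\varphi(Y_t)\rangle$. Return a minimizer over $\mathcal F$ of
$$
\frac1T\sum_{t=1}^T\Big[a(f(X_t))+\sqrt{\pi/2}\;\epsilon_t\langle G_t,\psi(f(X_t))\rangle\Big].
$$
Since $\mathbb E[\epsilon_tG_t\mid X_t,Y_t]=\sqrt{2/\pi}\,\varphi(Y_t)$, each summand has mean $\mathcal R(f)-\mathbb E\,b(Y)$. The centered summands are independent and sub-Gaussian with parameter $C\gamma$. The maximal inequality over $N$ functions gives an excess risk of at most $C\gamma\sqrt s$.

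**Lower bound of Theorem 5.** We adapt the duality between the factorization norm and the trace norm (Lee et al., 2008). Over all decompositions of $\ell$, the vectors $\big((\|\psi(z)\|^2)_z,(\|\varphi(y)\|^2)_y\big)$ form a convex set, as one sees by taking weighted direct sums. Each of them satisfies $\max\|\psi\|^2+\max\|\varphi\|^2\ge2\gamma$. By the minimax theorem, there exist laws $\mu,\nu$ such that $\mathbb E_\mu\|\psi\|^2+\mathbb E_\nu\|\varphi\|^2\ge2\gamma$ for all decompositions. Average each of $\mu$ and $\nu$ with the uniform law. The inequality survives with $\gamma$ in place of $2\gamma$, and now $\mu(z)\nu(y)\ge1/(4|\mathcal Z||\mathcal Y|)$.

Center $\ell$ in both variables, and write the singular value decomposition of the result as $\sum_i\alpha_iu_i(z)v_i(y)$ with $\alpha_i>0$. The families $(u_i)$ and $(v_i)$ are centered and orthonormal in $L^2(\mu)$ and $L^2(\nu)$. The decomposition $\psi=(\sqrt{\alpha_i}u_i)_i$, $\varphi=(\sqrt{\alpha_i}v_i)_i$ shows that $\sum_i\alpha_i\ge\gamma/2$.

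Let $h(z,y)=\sum_iu_i(z)v_i(y)$. By the Cauchy–Schwarz and Bessel inequalities, $|h(z,y)|\le(\mu(z)\nu(y))^{-1/2}\le s^{-1/2}$. Hence $P=(1-\sqrt s\,h)\,\mu\otimes\nu$ is a probability with marginals $\mu$ and $\nu$, and its gap is $\sqrt s\sum_i\alpha_i\ge\gamma\sqrt s/2$. Bounding information by the $\chi^2$-divergence and using Bessel's inequality, we get for any nontrivial set $S$
$$
I(Z;\mathbf 1_S(Y))\le\frac{\operatorname{Var}\,\mathbb E[\mathbf 1_S(Y)\mid Z]}{\operatorname{Var}\mathbf 1_S(Y)}=\frac{s\sum_i\langle v_i,\mathbf 1_S\rangle_\nu^2}{\operatorname{Var}\mathbf 1_S(Y)}\le s. \tag{9}
$$
Theorem 1 with $k=|\mathcal Z|$ concludes. ∎

**Top-$k$ prediction.** Writing $\ell(z,y)=1-\langle\mathbf 1_z,e_y\rangle$ gives $\gamma\le\sqrt k$, and hence the upper bound.

For the lower bound, fix $2k$ labels and let $Z$ be a uniform $k$-subset of them. Given $Z$, draw $Y$ uniformly in $Z$ with probability $(1+\delta)/2$, and uniformly among the $k$ other labels otherwise. The gap is $\delta/2$.

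The signs $2\cdot\mathbf 1\{y\in Z\}-1$ have pairwise correlation $-1/(2k-1)$. It follows that $\operatorname{Var}\mathbb E[v(Y)\mid Z]=\delta^2\operatorname{Var}v(Y)/(2k-1)$ for every function $v$. By the first inequality in (9), $\kappa_{\rm str}\le\delta^2/k$. Take $\delta=\min(1,\sqrt{ks})$, and apply Theorem 1 with a support of size at most $4^k$. ∎
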